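\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\BR}{\mathcal B}
\newcommand{\ER}{\mathcal E}
\newcommand{\FR}{\mathcal F}
\newcommand{\GR}{\mathcal G}
\newcommand{\HR}{\mathcal H}
\newcommand{\WR}{\mathcal W}
\newcommand{\NR}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
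\newtheorem{Examples}[Theorem]{Examples}

\begin{document}

\title{The central limit term of a finite zero-sum game where only one player observes a moving state.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-sum game with finite action sets is played at $n$ equally spaced dates. Its payoff matrix is a bounded process with bounded drift, such as a $C^2_b$ function of a Brownian motion. One player observes this process and the other sees only the actions. The values $V_n$ converge to the value $V$ of a problem of optimal disclosure. For every such game we identify $V_n$, up to $o(n^{-1/2})$, with the value of a continuous time problem whose explicit Hamiltonian involves the volatility of the beliefs. If the uninformed player has a unique optimal mixed action along the optimal beliefs, then $\sqrt n\,(V_n-V)$ converges, and the discrete games select the optimal beliefs which maximize an explicit variation functional. Without this assumption the limit can fail to exist, even for a smooth function of a planar Brownian motion.
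\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A20, 91A27, 60G44, 60F05

\section{Introduction.}

Two players repeat a zero-sum game, with finite action sets $I$ and $J$, at the dates $t_q=q/n$. The payoff matrix $X_t$ moves at random, and player 1 wants to maximize
\[ \E\Big[\frac1n\sum_{q=0}^{n-1}X_{t_q}(i_q,j_q)\Big]. \]
Player 1 follows in real time a filtration to which $X$ is adapted. Player 2 sees the actions and nothing else. We suppose throughout that $X$ is bounded and has a bounded drift. The main example is the game of Gensbittel and Rainer \cite{GR}, where $X_t=f(t,B_t)$ for a Brownian motion $B$, here with $f\in C^{1,2}_b$. Up to a change of sign, they proved that its value $V_n$ converges to
\begin{equation}\label{first}
V=\sup_{\GG}\E\int_0^1\val(A_t)\,dt,\qquad A_t=\E[X_t|\GR_t],
\end{equation}
where $\GG=(\GR_t)$ runs over the flows of information which player 1 can disclose, and $\val$ is the value of a matrix game.

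Formula \eqref{first} measures what player 1 earns by steering the beliefs of his opponent. It does not see what he earns by making his current action depend on the current state. When $\val$ vanishes on all the average matrices, as it does in market games, this second gain is the only one. Then \eqref{first} gives $V=0$ and declares every disclosure optimal.

Our first and main result (Theorem \ref{main}) accounts for both gains. With no further assumption on the game,
\begin{equation}\label{second}
V_n=\sup_{\GG}\E\int_0^1\max_{x\in\Delta(I)}\min_{y\in\Delta(J)}\Big[x\cdot A_ty+\frac1{\sqrt n}\,\psi(x,y,Q_t)\Big]dt+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
Here $Q_t$ is the instantaneous covariance of the continuous martingale part of $A$, and
\begin{equation}\label{psi}
\psi(x,y,Q)=\tr\sqrt{\Gamma_x^{1/2}\,T_yQT_y^*\,\Gamma_x^{1/2}},\qquad \Gamma_x=\diag(x)-xx^*,\qquad T_yD=Dy .
\end{equation}

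Our second result (Theorem \ref{limit}) supposes that, along the maximizers of \eqref{first}, player 2 has almost everywhere a unique optimal mixed action in $A_t$. Then $\sqrt n\,(V_n-V)$ converges. The limit is the largest expected integral of $\psi$, evaluated at optimal mixed actions, among these maximizers. The beliefs generated by optimal play accumulate only on the maximizers which achieve it. Our third result (Theorem \ref{counter}) is a Brownian game for which $\sqrt n\,(V_n-V)$ does not converge. So \eqref{second} cannot be replaced in general by an expansion with a constant coefficient.

\medskip

For a state which is drawn once and for all, Aumann and Maschler \cite{AM} bounded $V_n-V$ by a multiple of $n^{-1/2}$. Zamir \cite{Za} showed that this order occurs, and Mertens and Zamir \cite{MZ} found that the coefficient in his example is given by the normal density. De Meyer \cite{DM96,DM98} explained this by the central limit theorem. In \cite{DM10} he obtained the limit of the values and of the prices for a large class of exchange games. Gensbittel \cite{Ge13} treated several dimensions, where the limit is a problem of covariance control. These works are the closest to ours. We take from them the ideas of optimizing a stage under a constraint on the covariance and of embedding the stages in a continuous martingale. Their limit theorems concern a fixed state and games in which the first order problem is trivial. To our recollection, exchange games with a progressive arrival of information are also discussed in the thesis \cite{Ge10}. For games with a smaller error term, see Sandomirskiy \cite{Sa}.

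Control problems of type \eqref{first} go back to Cardaliaguet and Rainer \cite{CR}. They were obtained for Markov chains by Cardaliaguet, Rainer, Rosenberg and Vieille \cite{CRRV} (see also \cite{Ge19}), and for the Brownian motion in \cite{GR}. These are first order results.

The difficulty in \eqref{second} is that both orders are present while information keeps arriving. To earn $\psi$, player 1 has to store his observations and release them in increments of a prescribed shape. He cannot wait long, because a delay $\delta$ may cost a first order amount $\delta$. Even a delay of a few stages moves the belief by $n^{-1/2}$, which is the size of the gain, and optimal beliefs often lie on the kinks of $\val$. We show that a bounded number of stages is enough, and that its cost is $o(n^{-1/2})$. The proof uses the finiteness of the action sets and the bound on the drift. We do not treat the compact action sets or the merely Lipschitz payoffs allowed in \cite{GR}.

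\medskip

Section \ref{model} describes the game. Formula \eqref{second} is proved in Section \ref{formulation}. Section \ref{charac} characterizes the limit and gives two examples, and Section \ref{nolimit} contains the counterexample.

\section{Model: notations and reminders.}\label{model}

\subsection{Matrices and semi-algebraic functions}

We regard $\ER=\R^{I\times J}$ as a Euclidean space. Operators on $\ER$ carry the Hilbert--Schmidt norm $|\cdot|$, and $\le$ is the usual order of symmetric operators. For $A\in\ER$, the sets of optimal mixed actions of the two players are $O_1(A)\subset\Delta(I)$ and $O_2(A)\subset\Delta(J)$. We write $\NR(a,\Sigma)$ for a Gaussian law on $\ER$ and $d_1$ for the Wasserstein distance of order one.

We shall use the projection formula of Bolte, Daniilidis, Lewis and Shiota.

\begin{Theorem}[\cite{BDLS}]\label{strat}
Let $h:\R^p\to\R$ be Lipschitz and semi-algebraic. There is a finite partition of $\R^p$ into semi-algebraic $C^2$ submanifolds $S$, on each of which $h$ is $C^2$, with the following property. For $z\in S$, the orthogonal projection on $T_zS$ of every Clarke subgradient of $h$ at $z$ is the gradient of $h|_S$ at $z$.
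\end{Theorem}

The property is preserved when the pieces are cut into smaller $C^2$ submanifolds. Hence we may require a given linear subspace to be a union of pieces.

\subsection{The flow of information and the parameters of the game}

Let $\Omega$ be a Polish space with a probability $\PP$. Let $(\FR_t)_{t\in[0,1]}$ be a filtration which satisfies the usual conditions, $\FR_1$ being the completed Borel $\sigma$-field.

\medskip\noindent
{\bf Assumption:} $X$ is a c\`adl\`ag adapted process with values in $\ER$. There is a progressively measurable process $b$ such that $X_t-\int_0^tb_s\,ds$ is a martingale, and $|X|\le C_0$, $|b|\le C_0$.

\medskip

This holds for $f(t,B_t)$ with $f\in C_b^{1,2}$ and any initial law, for a function of a finite Markov chain, and for a bounded random matrix which does not move. The letter $C$ denotes constants which depend only on $I$, $J$ and $C_0$.

We work on extensions of $(\Omega,\PP)$. A $\sigma$-field $\HR$ of an extension is {\em available at time $s$} if it is conditionally independent of $\FR_1$ given $\FR_s$. This is the causality condition of \cite{ABZ}. It passes to smaller $\sigma$-fields and to later times, and it is preserved when we add a variable independent of $\HR\vee\FR_1$. It implies
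\begin{equation}\label{drift}
\big|\E[X_t-X_s|\HR]\big|\le C_0(t-s),\qquad t\ge s.
\end{equation}

\begin{Definition}
A {\em disclosure} is a filtration $\GG=(\GR_t)_{t\in[0,1]}$ on an extension, satisfying the usual conditions, such that each $\GR_t$ is available at time $t$.
\end{Definition}

For a disclosure, $A_t=\E[X_t|\GR_t]$ has a c\`adl\`ag version of the form
\[ A_t=A_0+\int_0^t\E[b_s|\GR_s]\,ds+M_t, \]
where $M$ is a martingale bounded by $3C_0$. Let $M^c$ be its continuous part and $Q_t$ the density of the absolutely continuous part of $\langle M^c\rangle$. Then $\E\int_0^1\tr Q_t\,dt\le9C_0^2$.

We shall need a truncation. Choose a predictable set $\Pi$ of full Lebesgue measure which the singular part of $\langle M^c\rangle$ does not charge. For $\Lambda>0$ put
\begin{equation}\label{trunc}
c^\Lambda_t=Q_t\ind_{\tr Q_t\le\Lambda^2},\qquad Z^\Lambda=\int_0^\cdot\ind_{\Pi\cap\{\tr Q\le\Lambda^2\}}\,dM^c .
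\end{equation}
Then $\langle Z^\Lambda\rangle=\langle M,Z^\Lambda\rangle=\int_0^\cdot c_t^\Lambda\,dt$.

\subsection{The discrete time game}

At stage $q=0,\dots,n-1$, the players choose $i_q\in I$ and $j_q\in J$ simultaneously. Both know the past actions, and player 1 also knows $\FR_{t_q}$. They use behaviour strategies. Since player 2 has finitely many pure strategies, the game has a value $V_n$.

A {\em plan} consists of $\sigma$-fields $\HR_0\subset\dots\subset\HR_n$ on an extension and of $I$-valued variables $i_0,\dots,i_{n-1}$. We require that $\HR_{q+1}$ be available at time $t_q$ and that $i_q$ be $\HR_{q+1}$-measurable. The {\em payoff} of the plan is
\[ \frac1n\sum_{q=0}^{n-1}\E\Big[\min_{j\in J}\E[X_{t_q}(i_q,j)|\HR_q]\Big]. \]
The next lemma is a form of the splitting argument of \cite{AM,GR}.

\begin{Lemma}\label{plans}
$V_n$ is the supremum of the payoffs of the plans.
\end{Lemma}

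\begin{proof}
In a plan, the conditional law of $(i_0,\dots,i_q)$ given $\FR_1$ is $\FR_{t_q}$-measurable. The successive quotients of these laws define a strategy of player 1 which ignores the actions of player 2. Against it, the action $j_q$ of any pure strategy is $\HR_q$-measurable. So this strategy guarantees the payoff of the plan.

Conversely, fix a strategy of player 1 and put $\HR_q=\sigma(i_0,\dots,i_{q-1})$. Define a pure reply recursively, by letting $j_q$ minimize $\E[X_{t_q}(i_q,j)|\HR_q]$. The resulting play is a plan, and its payoff is that of the pair of strategies.
\end{proof}

\begin{Remark}
In \cite{GR}, player 1 observes only $B_{t_0},\dots,B_{t_q}$ before stage $q$. This gives the same value. Indeed, by the Markov property, the conditional law of $(i_0,\dots,i_q)$ given $B_{t_0},\dots,B_{t_{n-1}}$ depends, in any plan, only on $B_{t_0},\dots,B_{t_q}$.
\end{Remark}

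\section{A second order formulation of the value}\label{formulation}

For $A\in\ER$, an operator $Q\ge0$ and an arbitrary operator $R$ on $\ER$, we set, with $\psi$ as in \eqref{psi},
\[ H(A,Q)=\max_{x\in\Delta(I)}\min_{y\in\Delta(J)}\big[x\cdot Ay+\psi(x,y,Q)\big],\qquad h(A,R)=H(A,RR^*). \]
Note that $H(A,0)=\val A$ and $\psi(x,y,\eps^2Q)=\eps\psi(x,y,Q)$. The following lemma says that $H$ is the best stage payoff of player 1 when the covariance of what he reveals is at most $Q$. The trace formula in its proof is the classical one for maximal correlation \cite{OP}.

\begin{Lemma}\label{ham}\
\begin{enumerate}
\item $H(A,Q)$ is the maximum of $\min_j\E[(A+D)(\iota,j)]$ over the random pairs $(\iota,D)\in I\times\ER$ with $\E D=0$ and $\Cov D\le Q$. If $Q=RR^*$, a maximizer can be chosen, measurably in $(A,R)$, in the form $D=R\zeta$, where $\zeta$ is a centered function of $\iota$ and $\Cov\zeta\le\Id$.
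\item $\psi$ is continuous, concave in $(x,Q)$, convex in $y$ and nondecreasing in $Q$. $H$ is concave and nondecreasing in $Q$.
\item $h$ is semi-algebraic, and $|h(A,R)-h(A',R')|\le|A-A'|+|R-R'|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The admissible $D$ are the variables $R\zeta$ with $\E\zeta=0$ and $\Cov\zeta\le\Id$. Let $\iota$ have law $x$, and let $e_\iota\in\R^I$ be the corresponding basis vector. Using the pseudo-inverse of $\Gamma_x^{1/2}$, write $e_\iota-x=\Gamma_x^{1/2}\kappa$, where $\Cov\kappa$ is the projection on the range of $\Gamma_x$. Then $U=\E[\zeta\otimes\kappa]$ is a contraction, and
\[ \E[(Dy)_\iota]=\E[(e_\iota-x)\cdot T_yR\zeta]=\tr\big(\Gamma_x^{1/2}T_yRU\big). \]
Conversely, for any contraction $U$, the choice $\zeta=U\kappa$ gives this quantity. Its maximum over $U$ is the trace norm of $\Gamma_x^{1/2}T_yR$, which is $\psi(x,y,Q)$. It is bilinear in $(U,y)$, so point 1 follows from the minmax theorem and a measurable choice of $(x,U)$.

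The concavity statements follow by mixing the laws of two pairs $(\iota,D)$. Monotonicity is clear from the constraint, and the trace norm is continuous and convex. The Lipschitz bound follows from $\E|(R-R')\zeta|\le|R-R'|$. Finally $h$ is semi-algebraic by the Tarski--Seidenberg theorem.
\end{proof}

For $\eps\ge0$ we define
\[ J_\eps(\GG)=\E\int_0^1H(A_t,\eps^2Q_t)\,dt,\qquad W(\eps)=\sup_{\GG}J_\eps(\GG),\qquad V=W(0), \]
where the supremum is over all disclosures. By the lemma, $J_\eps(\GG)$ and $W(\eps)$ are nondecreasing and $3C_0$-Lipschitz in $\eps$. Here is our main result.

\begin{Theorem}\label{main}
There is a sequence $\delta_n\to0$, depending only on $I$, $J$ and $C_0$, such that
\[ \big|V_n-W(n^{-1/2})\big|\le\delta_n\,n^{-1/2} \]
for every filtration and every process $X$ which satisfy the assumptions of Section \ref{model}.
\end{Theorem}

In particular $V_n\to V$, so that $V$ is the limit value of \cite{GR} in the Brownian case. The proof rests on three lemmas.

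\medskip

In the rest of this section $\eps=n^{-1/2}$. We group the stages into $\ell\le n/K$ blocks of length $K$, and put $s_k=kK/n$. For random variables indexed by the blocks we write
\[ \|Y\|_p=\Big(\frac Kn\sum_{k<\ell}\E|Y_k|^p\Big)^{1/p}. \]

\subsection{Gaussian behaviour at a well chosen scale}

The first lemma is a central limit theorem which needs neither a Lindeberg condition nor any convergence of the conditional variances. In exchange, the length of the blocks depends on the martingale, within a fixed finite range. The choice of the scale in step 2 is borrowed from the theory of selective prediction \cite{Dr,QV}.

\begin{Lemma}\label{scale}
Let $\eta>0$ and $K_0\ge1$. There is an integer $\bar K$ with the following property. Let $n\ge\bar K$, and let $(d_q)_{q<n}$ be martingale differences in $\ER$ for a filtration $(\HR_q)$: $d_q$ is $\HR_{q+1}$-measurable and $\E[d_q|\HR_q]=0$. Suppose that $\frac1n\sum_q\E|d_q|^2\le9C_0^2$.

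Then there are integers $K\in[K_0,\bar K]$ and $\ell$ with $n-\bar K\le\ell K\le n$, and $\HR_{kK}$-measurable operators $R_k\ge0$ with $\|R\|_2\le3C_0$, such that the sums
\[ \tilde D_k=K^{-1/2}\sum_{kK\le q<(k+1)K}d_q \]
satisfy
\[ \frac Kn\sum_{k<\ell}\E\,d_1\big(\Law(\tilde D_k|\HR_{kK}),\NR(0,R_k^2)\big)\le\eta. \]
\end{Lemma}

\begin{proof}
It is enough to obtain the bound $C\eta$. All the lengths below are powers of two. We let $\bar K$ be the largest one and use only the first $\bar K\lfloor n/\bar K\rfloor$ indices. For a level $\Lambda$, put
\begin{equation}\label{dtrunc}
d_q^\Lambda=d_q\ind_{|d_q|\le\Lambda}-\E[d_q\ind_{|d_q|\le\Lambda}|\HR_q],\qquad c_q=\Cov(d_q^\Lambda|\HR_q).
\end{equation}
Then $|d_q^\Lambda|\le2\Lambda$ and $|c_q|\le\tr c_q\le\Lambda^2$.

\smallskip\noindent
1) Fix $\Lambda$. There are $\delta>0$ and $K_1\ge K_0$ with the following property. Take any $K\ge K_1$ martingale differences bounded by $2\Lambda$. Let $Y$ be their sum divided by $\sqrt K$, and $\bar c$ the average of their conditional covariances. Then, for every deterministic $\Sigma\ge0$ with $\tr\Sigma\le\Lambda^2$,
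\begin{equation}\label{clt}
d_1\big(\Law(Y),\NR(0,\Sigma)\big)\le\eta+\delta^{-1}\E|\bar c-\Sigma|.
\end{equation}
Indeed, the left hand side is at most $3\Lambda$. So counterexamples with $K\to\infty$ and $\delta\to0$ would satisfy $\E|\bar c-\Sigma|\to0$, and we could suppose that $\Sigma$ converges. By the martingale central limit theorem \cite[Corollary 3.1]{HH} and the bound on the second moments, the left hand side would tend to zero, a contradiction.

\smallskip\noindent
2) Choose $m\ge2$ with $2\Lambda^2/m\le\eta\delta$, and an integer $L\ge\Lambda^4/(\eta\delta)^2$. Put $K_2(\Lambda)=K_1m^L$. For $l\le L$, let $c^{(l)}$ be obtained from $(c_q)$ by averaging over the blocks of length $K_1m^l$. These averages are nested orthogonal projections for the norm $(\frac1n\sum_q\E|c_q|^2)^{1/2}$. The squared norms of the differences $c^{(l)}-c^{(l+1)}$ therefore add up to at most $\Lambda^4$, and for some $l<L$ the norm is at most $\eta\delta$.

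Take $K=K_1m^l$. Let $\bar c_k$ be the average of $c_q$ over block $k$. Put $R_0=0$ and $R_k=\bar c_{k-1}^{1/2}$ for $k\geq1$, so that $\|R\|_2\le3C_0$. If $m$ does not divide $k$, the blocks $k-1$ and $k$ lie in the same block of length $mK$. Hence
\[ \|\bar c-R^2\|_1\le2\eta\delta+2\Lambda^2/m\le3\eta\delta. \]
Now apply \eqref{clt} conditionally on $\HR_{kK}$. It gives the conclusion of the lemma, with the bound $4\eta$, for $(d_q^\Lambda)$.

\smallskip\noindent
3) It remains to choose $\Lambda$. Put $\Lambda_0=1$ and $\Lambda_{p+1}=\Lambda_p+\sqrt{K_2(\Lambda_p)}/\eta$. For some $p\le9C_0^2/\eta^2$,
\[ \frac1n\sum_q\E\big[|d_q|^2\ind_{\Lambda_p<|d_q|\le\Lambda_{p+1}}\big]\le\eta^2. \]
Use step 2 with $\Lambda=\Lambda_p$. By orthogonality, the differences $d_q^{\Lambda_{p+1}}-d_q^{\Lambda_p}$ contribute at most $\eta$ to $\tilde D$ in the norm $\|\cdot\|_2$. The differences $d_q-d_q^{\Lambda_{p+1}}$ contribute, in the norm $\|\cdot\|_1$, at most
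\[ \frac{\sqrt K}n\sum_q\frac{2\E|d_q|^2}{\Lambda_{p+1}}\le18C_0^2\eta. \]
The number of levels and of lengths which may occur is bounded independently of $n$ and of $(d_q)$.
\end{proof}

\subsection{The cost of a short delay}

A {\em chain} with parameters $(n,K)$ is a sequence $\BR_0\subset\dots\subset\BR_\ell$, with $\ell K\le n$, where $\BR_k$ is available at time $s_k$. We put $a_k=\E[X_{s_k}|\BR_k]$. The next lemma shows that it does not matter at which point of a block the belief is evaluated. The Lipschitz property of $h$ would give only $O(\eps)$.

\begin{Lemma}\label{delay}
Fix $K$ and $\Lambda$. Consider a chain, $\sigma$-fields $\BR_k\subset\BR'_k\subset\BR_{k+1}$, and arbitrary random operators $R_k$ with $\|R\|_2\le\Lambda$. Put $a'_k=\E[a_{k+1}|\BR'_k]$. Then, as $n\to\infty$,
\[ \frac Kn\sum_{k<\ell}\E\big[h(a'_k,\eps R_k)-h(a_k,\eps R_k)\big]=o(\eps), \]
uniformly in these data and in the process $X$.
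\end{Lemma}

\begin{proof}
Take any sequence of such data with $n\to\infty$. It suffices to prove the estimate along a subsequence.

Let $(z_l)$ be the interlaced sequence $a_0,a'_0,a_1,a'_1,\dots$, with its filtration. By \eqref{drift}, the norms of the conditional means of its increments add up to at most $C_0$. Expanding $|z_{l+1}|^2-|z_l|^2$, we get
\begin{equation}\label{energy}
\sum_l\E|z_{l+1}-z_l|^2\le3C_0^2.
\end{equation}
Put $v_k=(a'_k-a_k)/\eps$ and $\mu_n=\frac Kn\sum_k\Law(a_k,v_k,R_k)$. These measures have mass at most one and bounded second moments. We may suppose that they converge weakly to some $\mu$.

\smallskip\noindent
1) We have $|\E[v_k|\BR_k]|\le C_0K\eps$. Hence
\begin{equation}\label{centered}
\int\theta(a)\cdot v\,d\mu=0
\end{equation}
for all bounded continuous $\theta:\ER\to\ER$, and therefore for all bounded Borel $\theta$.

\smallskip\noindent
2) Let $g\in C^2_c(\ER)$. We claim that $\nabla g(a)\cdot v=0$ for $\mu$-almost every point with $g(a)=0$. Choose a convex $C^2$ function $\chi$ with $\chi''(0)=1$ and $|\chi'|\le\delta$, and put
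\[ \beta(z,z')=\chi(g(z'))-\chi(g(z))-\chi'(g(z))\,(g(z')-g(z))\ge0. \]
By Taylor's formula and \eqref{energy}, the conditional means of the increments of $g(z_l)$ have a total $L^1$ norm bounded by a constant. Summing along the interlaced sequence gives $\sum_l\E\beta(z_l,z_{l+1})\le C_g\delta$, where $C_g$ depends only on $g$ and $C_0$. Keeping the even indices, we obtain
\[ \int\eps^{-2}\beta(a,a+\eps v)\,d\mu_n\le KC_g\delta. \]
The integrand converges locally uniformly to $\frac12\chi''(g(a))(\nabla g(a)\cdot v)^2$. By Fatou's lemma,
\[ \int_{\{g(a)=0\}}(\nabla g(a)\cdot v)^2d\mu\le2KC_g\delta, \]
and $\delta$ is arbitrary.

\smallskip\noindent
3) Apply Theorem \ref{strat} to $h$, so that $\ER\times\{0\}$ is a union of pieces $S\times\{0\}$. For $a\in S$, let $\theta(a)$ be the gradient of $\val|_S$. This defines a bounded Borel function on $\ER$. Each $S$ is a countable union of patches on which finitely many $C^2_c$ functions vanish and have gradients spanning the normal space. By step 2, for $\mu$-almost every $(a,v,R)$, the vector $v$ is tangent to the piece which contains $a$.

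Let $(a^n,v^n,R^n)$ converge to such a point. By Lebourg's mean value theorem \cite[Theorem 2.3.7]{Cl},
\[ \eps^{-1}\big[h(a^n+\eps v^n,\eps R^n)-h(a^n,\eps R^n)\big]=p^n\cdot(v^n,0), \]
where $p^n$ is a Clarke subgradient of $h$ at a point which tends to $(a,0)$. The sequence $(p^n)$ is bounded and its limit points are Clarke subgradients at $(a,0)$. By Theorem \ref{strat}, the quotient converges to $\theta(a)\cdot v$.

These quotients are bounded by $|v|$, which is uniformly integrable under $(\mu_n)$. By the extended continuous mapping theorem, their integrals converge to $\int\theta(a)\cdot v\,d\mu$. This is zero by \eqref{centered}.
\end{proof}

\subsection{A Gaussian splitting lemma}

We now transmit a Gaussian vector by means of $K$ actions. Each action has to be adjusted to the exact current belief, so we need a construction in which this belief does not depend on the later choices. We keep it Gaussian by embedding the actions in a continuous martingale, a device which comes from the martingale embeddings of \cite{EMZ}.

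\begin{Lemma}\label{split}
Let $K\ge1$, $a\in\ER$, an operator $R$, and a bounded Borel map $\phi:\ER\to\ER$ be given. One can construct on the same space a real Brownian motion $(\beta_u)_{u\le K}$, with natural filtration $(\WR_u)$, a vector $\xi$ of law $\NR(0,\Id)$, and $\WR_{r+1}$-measurable actions $\iota_r$, $0\le r<K$, such that, with $\alpha_r=\E[\phi(\xi)|\WR_r]$,
\begin{multline*}
\frac1K\sum_{r<K}\E\Big[\min_j\E[\phi(\xi)(\iota_r,j)|\WR_r]\Big]\\
\ge\frac1K\sum_{r<K}\E\,h(\alpha_r,R)-CK^{-1/8}|R|-C\Big\|\frac{\phi(\xi)-a}{\sqrt K}-R\xi\Big\|_{L^{3/2}}.
\end{multline*}
If the data depend measurably on a parameter, so does the construction.
\end{Lemma}

\begin{proof}
Put $\theta=K^{-1/8}$. We define a continuous $\ER$-valued martingale $S$, with $S_0=0$, by induction on the intervals $[r,r+1]$. Let $\tau$ be the first time at which the largest eigenvalue of $\langle S\rangle$ reaches one, or $K$ if there is no such time. Put
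\[ \gamma_u=\NR\big(S_{u\wedge\tau},\Id-\langle S\rangle_{u\wedge\tau}\big). \]

Suppose that $S$ is defined up to time $r$. Take the optimal pair $(\iota,\zeta)$ of Lemma \ref{ham} for $h(\int\phi\,d\gamma_r,R)$, and replace $\zeta$ by
\[ (1-\theta)\big(\zeta\ind_{|\zeta|\le1/\theta}-\E[\zeta\ind_{|\zeta|\le1/\theta}]\big). \]
This changes it by at most $C\theta$ in $L^1$. Realize the new pair as a function $(\iota_r,\zeta_r)$ of $\beta_{r+1}-\beta_r$. Given $\WR_r$, the variable $\zeta_r$ is centered, bounded by $2/\theta$, has covariance at most $(1-\theta)\Id$, and
\begin{equation}\label{stage}
\min_j\E\Big[\Big(\int\phi\,d\gamma_r+R\zeta_r\Big)(\iota_r,j)\Big|\WR_r\Big]\ge h\Big(\int\phi\,d\gamma_r,R\Big)-C\theta|R|.
\end{equation}
Set $S_u=S_r+K^{-1/2}\E[\zeta_r|\WR_u]$ for $u\in[r,r+1]$.

By It\^o's formula, the Fourier transform of $\gamma_u$ at any point is a bounded martingale. Draw $\xi$ with conditional law $\gamma_K$ given $\WR_K$. Its conditional law given $\WR_r$ is then $\gamma_r$. In particular $\xi$ is standard normal, $\alpha_r=\int\phi\,d\gamma_r$, and $\E[\xi|\WR_r]=S_{r\wedge\tau}$.

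The increment $\langle S\rangle_{r+1}-\langle S\rangle_r$ has conditional mean at most $(1-\theta)\Id/K$. By the Burkholder--Davis--Gundy inequality, its second moment is at most $C\theta^{-4}K^{-2}$. Chebyshev's inequality, applied to the sum of the centered increments, gives $\PP(\tau<K)\le C\theta^{-6}/K$.

Let $e_r=\E[K^{-1/2}(\phi(\xi)-a)-R\xi|\WR_r]$. Then $\alpha_r=a+\sqrt K(RS_{r\wedge\tau}+e_r)$, so that
\[ |\alpha_{r+1}-\alpha_r-R\zeta_r|\le\sqrt K\,|e_{r+1}-e_r|+4\theta^{-1}|R|\ind_{\tau<K}. \]
Average over $r$ and take expectations. The second term gives at most $C\theta^{-7}|R|/K=C\theta|R|$. By the Cauchy--Schwarz and Burkholder inequalities, the first gives at most
\[ \E\Big(\sum_r|e_{r+1}-e_r|^2\Big)^{1/2}\le C\|e_K\|_{L^{3/2}}. \]
Since $\E[\phi(\xi)(\iota_r,j)|\WR_r]=\E[\alpha_{r+1}(\iota_r,j)|\WR_r]$, the lemma follows from \eqref{stage}.
\end{proof}

\subsection{Proof of the second order formulation}

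We compare plans and disclosures through a third object. The {\em payoff} of a disclosure will mean $J_\eps(\GG)$.

\begin{Definition}
A chain is {\em $\eta$-Gaussian} if it is equipped with $\BR_k$-measurable operators $R_k\ge0$ and $\BR_{k+1}$-measurable standard normal vectors $\xi_k$, with $\xi_k$ independent of $\BR_k$, such that
\[ \|R\|_2\le3C_0,\qquad\|D-R\xi\|_{3/2}\le\eta,\qquad\text{where }D_k=\frac{a_{k+1}-a_k}{\eps\sqrt K}. \]
Its {\em score} is $\frac Kn\sum_{k<\ell}\E\,h(a_k,\eps R_k)$.
\end{Definition}

In the next two propositions, the terms $o(\eps)$ and $O(1/n)$ may depend on $I$, $J$, $C_0$, $\eta$ and $\bar K$. They are uniform in everything else.

\begin{Proposition}\label{extract}
Let $\eta\in(0,1)$ and $K_0\ge1$. There is $\bar K$ such that, for large $n$, every plan and every disclosure gives rise to an $\eta$-Gaussian chain with $K_0\le K\le\bar K$, $\ell K\ge n-\bar K$, and
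\[ \text{payoff}\le\text{score}+C\eta^{1/3}\eps+o(\eps). \]
\end{Proposition}

\begin{proof}
1) For a plan, put $A_{t_q}=\E[X_{t_q}|\HR_q]$ and $d_q=\sqrt n\,(A_{t_{q+1}}-\E[A_{t_{q+1}}|\HR_q])$. For a disclosure, put $\HR_q=\GR_{t_q}$ and $d_q=\sqrt n\,(M_{t_{q+1}}-M_{t_q})$. In both cases $|\eps\sum_qd_q|\le3C_0$, so Lemma \ref{scale} applies. We use it with a small multiple of $\eta^3$ in place of $\eta$.

Add independent uniform variables $U_k$ and put $\BR_k=\HR_{kK}\vee\sigma(U_0,\dots,U_{k-1})$. By a measurable choice of optimal couplings \cite[Corollary 5.22]{Vi}, we can use $U_k$ to construct a standard normal $\xi_k$, independent of $\BR_k$, such that $(\tilde D_k,R_k\xi_k)$ realizes the conditional distance in Lemma \ref{scale}. We have
\[ \|\cdot\|_{3/2}\le\|\cdot\|_1^{1/3}\|\cdot\|_2^{2/3},\qquad\|\tilde D-R\xi\|_2\le6C_0, \]
and so we can ensure $\|\tilde D-R\xi\|_{3/2}\le\eta/2$. Since $|D_k-\tilde D_k|\le C_0\sqrt{K/n}$, the chain is $\eta$-Gaussian for large $n$.

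\smallskip\noindent
2) We truncate at the level $\Lambda=\eta^{-1/3}$. For a plan, use $d_q^\Lambda$ and $c_q$ from \eqref{dtrunc}. By \eqref{drift}, $\E[X_{t_q}|\HR_{q+1}]=A_{t_q}+\eps d_q+O(1/n)$. Lemma \ref{ham} then gives
\[ \min_j\E[X_{t_q}(i_q,j)|\HR_q]\le H(A_{t_q},\eps^2c_q)+\frac{2\eps}\Lambda\E[|d_q|^2|\HR_q]+O(1/n). \]
For $t\in[t_q,t_{q+1})$ put $A_t=A_{t_q}$, $c^\Lambda_t=c_q$ and $\GR_t=\HR_q$. Let $Y_k$ be the sum of the $d_q^\Lambda$ over block $k$, divided by $\sqrt K$.

For a disclosure, use \eqref{trunc}. Lemma \ref{ham} gives $H(A_t,\eps^2Q_t)\le H(A_t,\eps^2c^\Lambda_t)+\eps\tr Q_t/\Lambda$. Let $Y_k=(Z^\Lambda_{s_{k+1}}-Z^\Lambda_{s_k})/(\eps\sqrt K)$.

In both cases,
\begin{equation}\label{ub1}
\text{payoff}\le\E\int_0^{s_\ell}H(A_t,\eps^2c^\Lambda_t)\,dt+C\eps/\Lambda+O(1/n).
\end{equation}
Moreover $\|Y\|_3\le C\Lambda$ by Burkholder's inequality, and
\begin{equation}\label{cross}
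\hat c_k:=\frac nK\E\Big[\int_{s_k}^{s_{k+1}}c_t^\Lambda\,dt\Big|\BR_k\Big]=\E[Y_k\otimes Y_k|\BR_k]\le\E[\tilde D_k\otimes Y_k|\BR_k].
\end{equation}
For a disclosure the last relation is an equality. For a plan it follows from
\[ \E[d_q\otimes d_q^\Lambda|\HR_q]=\E[d_q\otimes d_q\ind_{|d_q|\le\Lambda}|\HR_q]\ge c_q. \]

\smallskip\noindent
3) Fix $u\in[0,1)$, and for each $k$ put $t=s_k+uK/n$ and $\BR'_k=\BR_k\vee\GR_t$. Then $A_t=a'_k+O(1/n)$. Apply Lemma \ref{delay} with the operators $(c_t^\Lambda)^{1/2}$ and integrate over $u$. This replaces $A_t$ by $a_k$ in \eqref{ub1}, at the cost $o(\eps)$. By the concavity of $H$ in $Q$,
\begin{equation}\label{ub2}
\text{payoff}\le\frac Kn\sum_{k<\ell}\E\,H(a_k,\eps^2\hat c_k)+C\eps/\Lambda+o(\eps).
\end{equation}

Put $\rho_k=2\E[|\tilde D_k-R_k\xi_k|\,|Y_k|\,|\BR_k]$. By H\"older's inequality, $\|\rho\|_1\le C\eta\Lambda$. For a unit vector $e$, \eqref{cross} gives
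\[ 2e\cdot\hat c_ke\le2\E[(e\cdot R_k\xi_k)(e\cdot Y_k)|\BR_k]+\rho_k\le|R_ke|^2+e\cdot\hat c_ke+\rho_k. \]
Thus $\hat c_k\le R_k^2+\rho_k\Id\le(R_k+\sqrt{\rho_k}\,\Id)^2$, and
\[ H(a_k,\eps^2\hat c_k)\le h(a_k,\eps R_k)+C\eps\sqrt{\rho_k}. \]
Insert this in \eqref{ub2}. Both $1/\Lambda$ and $\sqrt{\eta\Lambda}$ are equal to $\eta^{1/3}$.
\end{proof}

\begin{Proposition}\label{realize}
Every $\eta$-Gaussian chain with $K\le\bar K$ and $\ell K\ge n-\bar K$ gives rise to a plan and to a disclosure, each of which satisfies
\[ \text{payoff}\ge\text{score}-C(\eta+K^{-1/8})\eps-o(\eps). \]
\end{Proposition}

\begin{proof}
In both constructions $\xi_k$ is transmitted during $[s_{k+1},s_{k+2})$, for $k\le\ell-2$. Before $s_1$ the public $\sigma$-field is $\BR_0$, and from $s_\ell$ on it is $\BR_{\ell-1}$. On these two end intervals the actions are arbitrary and the payoff is at least $-O(1/n)$. The term $k=\ell-1$ of the score is also $O(1/n)$, because $\E|R_{\ell-1}|\le3C_0\sqrt{n/K}$.

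For each $k$ we use a new independent random element, and we add it to $\BR_{k+1},\dots,\BR_\ell$. This leaves the $a_k$ unchanged, and the chain remains $\eta$-Gaussian.

\smallskip\noindent
1) {\em The plan.} Write $\E[a_{k+1}|\BR_k\vee\sigma(\xi_k)]=\phi_k(\xi_k)$, where the random map $\phi_k$ is bounded and jointly measurable for $\BR_k$ and the Borel $\sigma$-field. Apply Lemma \ref{split}, conditionally on $\BR_k$, to $a_k$, $\eps R_k$ and $\phi_k$. Use the new random element to draw the path $\beta$ from its conditional law given $\xi=\xi_k$. At stage $q=(k+1)K+r$ put
\[ \HR_q=\BR_k\vee\WR_r,\qquad i_q=\iota_r. \]
This is a plan, since $\HR_{q+1}\subset\BR_{k+1}$ and $s_{k+1}\le t_q$. Given $\BR_k\vee\sigma(\xi_k)$, the path $\beta$ is independent of $a_{k+1}$. Together with \eqref{drift}, this gives
\[ \E[X_{t_q}(i_q,j)|\HR_q]=\E[\phi_k(\xi_k)(\iota_r,j)|\HR_q]+O(1/n),\qquad\alpha_r=\E[a_{k+1}|\HR_q]. \]
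Sum the inequalities of Lemma \ref{split} over $k$, with weights $K/n$. By Jensen's inequality, the error terms add up to at most $C(K^{-1/8}+\eta)\eps$. For each $r$, Lemma \ref{delay} replaces $h(\alpha_r,\eps R_k)$ by $h(a_k,\eps R_k)$ at the cost $o(\eps)$.

\smallskip\noindent
2) {\em The disclosure.} Add an independent Brownian bridge to $(u\xi_k)_{u\le1}$. The result is an $\ER$-valued Brownian motion $\beta^k$, independent of $\BR_k$, with $\beta^k_1=\xi_k$. For $t=s_{k+1}+uK/n$ with $u\in[0,1)$, let $\GR_t$ be the completion of $\BR_k\vee\sigma(\beta^k_v,v\le u)$. This is a disclosure, and $A_t=\E[a_{k+1}|\GR_t]+O(1/n)$.

By martingale representation, on this interval
\[ M_t-M_{s_{k+1}}=\eps\sqrt K\int_0^u\sigma^k_v\,d\beta^k_v,\qquad Q_t=\sigma^k_u(\sigma^k_u)^*, \]
for some operator-valued process $\sigma^k$. Letting $u\to1$, we find
\[ \int_0^1(\sigma^k_v-R_k)\,d\beta^k_v=\E[D_k-R_k\xi_k|\BR_k\vee\sigma(\beta^k)]+O(\eps). \]
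The Burkholder--Davis--Gundy and Doob inequalities in $L^{3/2}$ yield
\[ \frac Kn\sum_k\E\int_0^1|\sigma^k_u-R_k|\,du\le C\eta+O(\eps). \]
Finally,
\[ H(A_t,\eps^2Q_t)\ge h\big(\E[a_{k+1}|\GR_t],\eps R_k\big)-\eps|\sigma^k_u-R_k|-O(1/n). \]
We apply Lemma \ref{delay} for each $u$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The two propositions turn a plan into a disclosure, and a disclosure into a plan. With Lemma \ref{plans} they give
\[ |V_n-W(\eps)|\le C(\eta^{1/3}+K_0^{-1/8})\eps+o(\eps), \]
uniformly in the filtration and in $X$. Since $\eta$ and $K_0$ are arbitrary, the theorem follows.
\end{proof}

\begin{Remark}\label{close}
Suppose that we start from a plan, with step process $A$, and end with a disclosure, with process $\tilde A$. Up to $O(K/n)$, the values of $A$ and $\tilde A$ during block $k$ are of the form $a'_k$ and $a'_{k-1}$ respectively. By \eqref{energy}, $\E\int_0^1|A_t-\tilde A_t|^2dt\le C\bar K/n$.
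\end{Remark}

\section{Characterization of the limit}\label{charac}

A disclosure is {\em optimal} if $J_0(\GG)=V$. We set
\[ \Psi(A,Q)=\max_{x\in O_1(A)}\min_{y\in O_2(A)}\psi(x,y,Q),\qquad V'=\sup_{\GG\text{ optimal}}\E\int_0^1\Psi(A_t,Q_t)\,dt, \]
and we consider the following condition:
\[ (U)\qquad\text{for every optimal disclosure, $O_2(A_t)$ is a singleton $dt\otimes d\PP$-almost everywhere.} \]
It holds in particular if player 2 has a unique optimal mixed action in every matrix of the closed convex hull of the range of $X$.

\begin{Theorem}\label{limit}\
\begin{enumerate}
\item Optimal disclosures exist, and $\liminf_n\sqrt n\,(V_n-V)\ge V'$.
\item Under $(U)$, the supremum $V'$ is attained and $\lim_n\sqrt n\,(V_n-V)=V'$.
\item Suppose $(U)$. Consider strategies of player 1 which ignore the actions of player 2 and guarantee $V_n-o(n^{-1/2})$. Put $\hat A^n_t=\E[X_{t_q}|i_0,\dots,i_{q-1}]$ for $t\in[t_q,t_{q+1})$. Then the laws of $\hat A^n$ on $L^2([0,1];\ER)$ are relatively compact. Each limit point is the law of $A$ for an optimal disclosure which attains $V'$.
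\end{enumerate}
\end{Theorem}

Strategies as in point 3 exist by the proof of Lemma \ref{plans}. We begin with a compactness lemma, which also shows that bounded volatility is not lost in the limit.

\begin{Lemma}\label{compact}
Let $(\GG^n)$ be disclosures, with processes $A^n$ and $c^{n,\Lambda}$ as in \eqref{trunc}. There are a subsequence, a disclosure $\GG$ and processes $\tilde c^\Lambda$, for $\Lambda=1,2,\dots$, such that $0\le\tilde c^\Lambda_t\le Q_t$ almost everywhere and
\[ \Big(A^n,\int_0^\cdot c_t^{n,\Lambda}dt\Big)\longrightarrow\Big(A,\int_0^\cdot\tilde c_t^\Lambda\,dt\Big) \]
in law, for the $L^2$ norm on the first component and the uniform norm on the second.
\end{Lemma}

\begin{proof}
The expected squared $L^2$ distance between $A^n$ and its step approximation of mesh $\delta$ is at most $C\delta$. Since $A^n$ is bounded, its laws on $L^2$ are tight. The brackets $\Theta^{n,\Lambda}=\langle Z^{n,\Lambda}\rangle$ are $\Lambda^2$-Lipschitz. So the pairs $(Z^{n,\Lambda},\Theta^{n,\Lambda})$ are tight for the uniform norm, with bounded moments of all orders. Along a subsequence,
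\[ \big(\omega,A^n,(Z^{n,\Lambda},\Theta^{n,\Lambda})_\Lambda\big)\longrightarrow\big(\omega,\tilde A,(\tilde Z^\Lambda,\Theta^\Lambda)_\Lambda\big) \]
in law. The first marginal is fixed, so the convergence extends to test functions which are only measurable in $\omega$ \cite{JM}.

Let $\GG$ be the usual augmentation of the filtration generated by the restrictions of $\tilde A$, $\tilde Z^\Lambda$ and $\Theta^\Lambda$ to the intervals $[0,s]$. Let $\Phi$ be a bounded continuous function of the restrictions to $[0,s]$. For $t\ge s$ and any bounded $\FR_1$-measurable $F$, the identities
\[ \E\big[\Phi\,(F-\E[F|\FR_s])\big]=0,\qquad\E\Big[\Phi\int_s^t(X_u-\tilde A_u)\,du\Big]=0 \]
hold before the limit, and pass to the limit. By the first one and the right continuity of $(\FR_t)$, $\GG$ is a disclosure. The process $\tilde A$ has a predictable version, given by its backward averages. The second identity and a monotone class argument then show that $\tilde A_t=\E[X_t|\GR_t]=A_t$ almost everywhere.

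In the same way, $\tilde Z^\Lambda$ is a continuous $\GG$-martingale with bracket $\Theta^\Lambda=\int_0^\cdot\tilde c_t^\Lambda\,dt$. Now, for any disclosure and any continuous square integrable martingale $Z$ of its filtration, integration by parts gives
\[ \E\big[\Phi\,(\langle M,Z\rangle_t-\langle M,Z\rangle_s)\big]=\E\Big[\Phi\Big(X_t\otimes(Z_t-Z_s)-\int_s^tb_u\otimes(Z_u-Z_s)\,du\Big)\Big]. \]
The right hand side passes to the limit. Since $\langle M^n,Z^{n,\Lambda}\rangle=\Theta^{n,\Lambda}$, we obtain $\langle M,\tilde Z^\Lambda\rangle=\Theta^\Lambda$. Therefore $\langle M^c\rangle-\Theta^\Lambda=\langle M^c-\tilde Z^\Lambda\rangle$ is nondecreasing, and $\tilde c^\Lambda\le Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Put $\Psi_\eps(A,Q)=\eps^{-1}(H(A,\eps^2Q)-\val A)$, which lies between $0$ and $\sqrt{\tr Q}$. Then
\begin{equation}\label{dec}
J_\eps(\GG)=J_0(\GG)+\eps\,\E\int_0^1\Psi_\eps(A_t,Q_t)\,dt.
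\end{equation}
We estimate $\Psi_\eps$ as in Mills' formula for the derivative of a value \cite{Mi}.

\smallskip\noindent
1) Lemma \ref{compact}, applied to a maximizing sequence, gives an optimal disclosure. By Lemma \ref{ham}, the game which defines $H(A,\eps^2Q)$ has a saddle point. Let $y_\eps$ be its second component. For $x\in O_1(A)$ we have $\Psi_\eps(A,Q)\ge\psi(x,y_\eps,Q)$, and the limit points of $y_\eps$ belong to $O_2(A)$. Hence $\liminf_{\eps\to0}\Psi_\eps\ge\Psi$. By \eqref{dec} and Fatou's lemma, $\liminf(W(\eps)-V)/\eps\ge V'$. Point 1 now follows from Theorem \ref{main}.

\smallskip\noindent
2) Suppose that $O_2(A)=\{y\}$. Then $\Psi(A,\cdot)$ is continuous, concave and nondecreasing, because $O_1(A)$ is convex and compact. We claim that, for every $\Lambda$,
\begin{equation}\label{usc}
\lim_{A'\to A,\ \eps\to0}\ \sup_{c\ge0,\ \tr c\le\Lambda^2}\big(\Psi_\eps(A',c)-\Psi(A,c)\big)^+=0.
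\end{equation}
Indeed, let $x'$ attain the maximum in $H(A',\eps^2c)$ and let $y'\in O_2(A')$. Then $\Psi_\eps(A',c)\le\psi(x',y',c)$. The limit points of $x'$ belong to $O_1(A)$, and $y'\to y$. So \eqref{usc} follows from the uniform continuity of $\psi$ on compact sets.

Let $\eps_n=n^{-1/2}$, and let $\GG^n$ be any disclosures with $J_{\eps_n}(\GG^n)\ge W(\eps_n)-o(\eps_n)$. From any subsequence, extract a further one as in Lemma \ref{compact}. Since $J_0(\GG^n)\to V$, the limit $\GG$ is optimal. By \eqref{dec},
\[ \frac{W(\eps_n)-V}{\eps_n}\le\E\int_0^1\Psi_{\eps_n}(A^n_t,c_t^{n,\Lambda})\,dt+\frac{9C_0^2}\Lambda+o(1). \]
Fix $\Lambda$ and use Skorokhod's representation. Almost surely, $A^n\to A$ in measure and $c^{n,\Lambda}\to\tilde c^\Lambda$ weakly in $L^2(dt)$. By $(U)$, \eqref{usc} and bounded convergence, we may replace the integrand by $\Psi(A_t,c_t^{n,\Lambda})$ in this upper bound. The functional $c\mapsto\int\Psi(A_t,c_t)\,dt$ is concave and strongly continuous on $\{c\ge0,\ \tr c\le\Lambda^2\}$, hence weakly upper semicontinuous. Using $\tilde c^\Lambda\le Q$ and letting $\Lambda\to\infty$, we obtain along the subsequence
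\[ \limsup_n\frac{W(\eps_n)-V}{\eps_n}\le\E\int_0^1\Psi(A_t,Q_t)\,dt\le V'. \]
By step 1 both inequalities are equalities. This proves point 2, and shows that every such limit $\GG$ attains $V'$.

\smallskip\noindent
3) The given strategies define plans with payoffs $V_n-o(\eps_n)$. Apply Propositions \ref{extract} and \ref{realize}, letting $\eta\to0$ and $K_0\to\infty$ so slowly that the total loss is $o(\eps_n)$ and $\bar K/n\to0$. We obtain disclosures $\GG^n$ as in step 2. By Remark \ref{close}, $\E\int_0^1|\hat A^n_t-A_t^n|^2dt\to0$, and point 3 follows.
\end{proof}

\begin{Examples}\
\begin{enumerate}
\item Let $p\in C^2_b(\R^d)$ take its values in $(0,1)$, and let $X_t=-\diag(p(B_t),1-p(B_t))$. The value $-p(1-p)$ is strictly convex in $p$. So a disclosure is optimal exactly when $A=X$ almost everywhere. Both players then have the unique optimal mixed action $(1-p,p)$, and Theorem \ref{limit} gives
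\[ V_n=-\E\int_0^1\big[p(1-p)\big](B_t)\,dt+\frac1{\sqrt n}\,\E\int_0^1\big[\sqrt{p(1-p)}\,|\nabla p|\big](B_t)\,dt+o\Big(\frac1{\sqrt n}\Big). \]
\item Let $L$ be a martingale with values in $[0,1]$, and let $X_t(i,j)=i\,(L_t-j)$ for $i=\pm1$ and $j=0,1$. Player 1 buys or sells an asset, and a mixed action of player 2 is a price. Here $\val$ vanishes on all the average matrices, every disclosure is optimal, and $(U)$ holds. If $\lambda_t$ denotes the volatility of $\E[L_t|\GR_t]$, then $\Psi(A_t,Q_t)=\lambda_t$. For every flow of information we thus have
\[ \lim_n\sqrt n\,V_n=\max_{\GG}\E\int_0^1\lambda_t\,dt. \]
When $L$ does not move, this is the maximal variation problem of \cite{MZ,DM10}.
\end{enumerate}
\end{Examples}

\section{A game where the limit does not exist}\label{nolimit}

\begin{Theorem}\label{counter}
There are a map $f:\R^2\to\R^{8\times5}$, bounded and smooth with bounded derivatives, and an initial law with moments of all orders for the planar Brownian motion $B$, such that the game with $X_t=f(B_t)$ satisfies
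\[ \liminf_n\sqrt n\,(V_n-V)=0<\limsup_n\sqrt n\,(V_n-V). \]
\end{Theorem}

In this game player 1 can profit from a market, as in the second example above, only if he pools a rare state with the usual ones. Pooling has a first order cost, which is worth paying for some values of $n$ and not for others.

\begin{proof}
1) {\em The game.} The rows are the triples $(u_1,u_2,u_3)\in\{0,1\}\times\{1,2\}\times\{-1,1\}$. For $Y\in\R\times[0,1]^2$, the row of the matrix $G(Y)$ is obtained by adding $u_1Y_1$ to each entry of
\[ \big(\,u_1Y_1\ ;\ \ Y_2-Y_2\ind_{u_2=1},\ \ Y_2-(1-Y_2)\ind_{u_2=2}\ ;\ \ u_3Y_3,\ \ u_3(Y_3-1)\,\big). \]
The three groups of columns in this display are games with values $Y_1^+$, $Y_2^2$ and $0$. Player 1 can play optimally in all three at once. Hence $\val G(Y)=Y_1^+$.

Choose smooth functions $g_1:\R\to[-1,1]$ and $g_2:\R\to[0,1]$ such that
\[ g_1=1\text{ on }(-\infty,1],\quad g_1(z)=-e^{-z}\text{ on }[2,\infty),\qquad g_2=0\text{ on }(-\infty,2],\quad g_2=1\text{ on }[3,\infty). \]
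Put $g_3=(1+\sin)/2$ and $f(z,z')=G(g_1(z),g_2(z),g_3(z'))$. Let $B^2_0=0$. Let $B^1_0$ equal $z_k=2\cdot k!$ with probability $m_k=e^{-k!}$ for $k\ge1$, and $0$ with the remaining probability $m_0>0$.

The map $G$ is affine. For a disclosure we thus have $A=G(Y)$, where $Y_1,Y_2,Y_3$ are the conditional expectations of $g_1(B^1_t),g_2(B^1_t),g_3(B^2_t)$. Let $\sigma_1,\sigma_2,\sigma_3$ be their volatilities. By Jensen's inequality, $V=\E\int_0^1g_1^+(B_t^1)\,dt$.

The function $W$ is Lipschitz, and $W\ge V$. By Theorem \ref{main}, it suffices to show that $(W(\eps)-V)/\eps$ stays away from zero along $\eps=m_k^{5/2}$ and tends to zero along $\eps=m_k$.

\smallskip\noindent
2) {\em The sequence $\eps=m_k^{5/2}$.} Disclose $B^2$ and $\tilde B=B^1-z_k\ind_{B^1_0=z_k}$. On $\{\tilde B_0=0\}$, the event $\{B^1_0=z_k\}$ keeps the conditional probability $m_k/(m_0+m_k)$. Using $a^++a'^+-(a+a')^+\le|a'|$ and $|g_1(z)|\le e^{2-z}$, we get
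\[ V-J_0(\GG)\le m_k\,\E\int_0^1|g_1(z_k+B_t^1-B_0^1)|\,dt\le Cm_ke^{-z_k}=Cm_k^3=o(\eps). \]
For large $k$, on $\{\tilde B_0=0,\ |\tilde B_t|\le1\}$ we have $Y_1\ge1/2$ and $Y_2^2\ge m_k^2\ge\eps$. In Lemma \ref{ham}, take $u_1=1$, take $u_2$ optimal for the second group, take for $u_3$ an independent fair sign, and let $D$ shift $Y_3$ by $u_3\eps|g_3'(B^2_t)|$. This pair is admissible and gives
\[ H(A_t,\eps^2Q_t)\ge\val A_t+\eps|g_3'(B^2_t)|. \]
Elsewhere $H\ge\val$. Hence $W(\eps)-V\ge c\eps$ for some $c>0$ and all large $k$.

\smallskip\noindent
3) {\em The sequence $\eps=m_k$.} The estimates which follow are uniform over all disclosures. Put
\[ H_1=\max_{x\in[0,1]}\big[xY_1+\eps\sigma_1\sqrt{x(1-x)}\big]=\tfrac12\Big(Y_1+\sqrt{Y_1^2+\eps^2\sigma_1^2}\Big). \]
Applying Lemma \ref{ham} to each group of columns gives
\begin{equation}\label{groups}
H(A_t,\eps^2Q_t)\le H_1+\min\big(H_1,\ Y_2^2+C\eps\sigma_2,\ \eps\sigma_3\big).
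\end{equation}
Apply It\^o's formula to $\chi(Y_l)$, where $\chi$ is convex, $\chi''=1$ on $[-\delta,\delta]$ and $|\chi'|\le2\delta$. The jump terms are nonnegative, so
\begin{equation}\label{occ}
\E\int_0^1\ind_{|Y_l|\le\delta}\,\sigma_l^2\,dt\le C\delta.
\end{equation}
Since $H_1-Y_1^+\le\min(\eps\sigma_1,\eps^2\sigma_1^2/|Y_1|)$, the choice $\delta=\sqrt\eps$ shows that $\E\int(H_1-Y_1^+)\,dt=o(\eps)$.

Let $E=\{Y_1>0,\ Y_2>\eps^{11/20}\}$, and let $e$ be its $dt\otimes d\PP$-measure. In the minimum in \eqref{groups}, use the first term where $Y_1\le0$, the third term on $E$, and the second term, with \eqref{occ}, on the remaining set. This gives
\begin{equation}\label{gain}
J_\eps(\GG)\le J_0(\GG)+C\eps\sqrt e+o(\eps).
\end{equation}

Put $\bar z=\frac25k!$, so that $\exp(-\bar z)=\eps^{2/5}$. Then $g_1^-\ge\eps^{2/5}(g_2-\ind_{(\bar z,\infty)})$. For large $k$ and all $t\le1$,
\[ \PP(B^1_t>\bar z)\le\sum_{l\ge k}m_l+\exp\big(-(\bar z-z_{k-1})^2/2\big)\le3\eps. \]
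The set $E$ is adapted to $\GG$, and therefore
\[ V-J_0(\GG)\ge\E\int_0^1\ind_{Y_1>0}\,g_1^-(B^1_t)\,dt\ge\eps^{2/5}\Big(\E\int_0^1\ind_EY_2\,dt-3\eps\Big)\ge\eps^{19/20}e-o(\eps). \]
Together with \eqref{gain}, this yields
\[ J_\eps(\GG)-V\le C\eps\sqrt e-\eps^{19/20}e+o(\eps)\le C\eps^{21/20}+o(\eps)=o(\eps).\qedhere \]
\end{proof}

\end{document}
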